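# On the Tightness of Nonoverlapping Multivariate Marginal Bounds: A Supporting Hyperplane Proof

Claude

*Autonomous unpublished manuscript*

Suppose that the random objective coefficients of a 0–1 optimization problem are partitioned into subsets, and that only the distribution of each subset is known. Doan and Natarajan (2012) expressed the largest possible expected optimal value as the minimum of a finite-dimensional convex function. We give a short proof of their theorem for all marginals with finite first moments. The worst-case value is concave in the marginals, and any hyperplane supporting it at the given marginals yields a minimizer by an explicit formula. The proof of the identity uses no dual program and constructs no extremal distribution. That such a distribution exists follows separately from compactness. As an application, for marginals given by finite lists of scenarios, the bound for selecting up to $M$ out of $N$ items is the value of a polynomial-sized linear program, whatever the sizes of the subsets.

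*Subject classifications:* probability bounds; convex analysis; combinatorial optimization.

## 1. Introduction

Data on a large system are often collected one part at a time. In a construction project, each contractor may know the joint distribution of the durations of its own activities, while nobody knows how the delays of different contractors are related. The completion time is the length of a longest path in the activity network, and its expectation depends on the missing information. A cautious planner will therefore ask for the largest expectation that the data allow.

The same question arises for any problem of the form

$$Z(\mathbf c)=\max\{\mathbf c'\mathbf x \mid \mathbf x\in\mathcal X\},\qquad \varnothing\ne\mathcal X\subseteq\{0,1\}^N, \tag{1}$$

with a random objective vector $\tilde{\mathbf c}$. Meilijson and Nadas (1979) answered it for given univariate marginals. They obtained the tight bound

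$$\mathbb E[Z(\tilde{\mathbf c})]\le\inf_{\mathbf v\in\mathbb R^N}\Big(Z(\mathbf v)+\sum_{i=1}^N\mathbb E[\tilde c_i-v_i]^+\Big), \tag{2}$$

where $[y]^+=\max(y,0)$. Doan and Natarajan (2012, Theorem 1) found the corresponding formula for nonoverlapping multivariate marginals. They proved it for finitely many scenarios and remarked that it also applies to continuous marginals with finite second moments.

The validity of these bounds is easy, and the work lies in proving tightness. Meilijson and Nadas build an extremal distribution from Lagrange multipliers (see Meilijson 2026 for a recent account). Doan and Natarajan write their bound as a linear program and derive its dual. They then turn a dual solution into a mixture distribution, verify its marginals, and estimate its expected optimal value.

A second approach rests on the duality theory of marginal problems, developed in general form by Kellerer (1984). Klein Haneveld (1986) treated (2) by duality, and Chen et al. (2022) used optimal transport to handle marginals that need not be absolutely continuous. For compact supports, the multivariate formula can also be deduced from the theory of matching for teams of Carlier and Ekeland (2010), by combining their duality theorem with their reduction to multimarginal transport (see Neufeld and Xiang 2023 for an overview).

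In this paper, we replace both the construction and the transport theory by one supporting hyperplane and two inequalities. The ingredients have precedents:

(a) Reading optimal prices from a supergradient of the value function is classical (Gale 1967). Gretsky et al. (1999) do so for assignment markets. Closest in spirit are Dworczak and Kolotilin (2019), who support a concave function of a probability measure and then derive further prices by optimizing over measures.

(b) Our formula for the minimizer is a version of the conjugate, or $c$-transform, used in optimal transport and matching for teams. With finitely many scenarios, the hyperplane amounts to a set of multipliers for the marginal constraints. Separating the variables under such multipliers is a familiar computational device (see Padmanabhan et al. 2021).

(c) Bounded densities, and dual objects that need not be functions, appear in the transport duality of Beiglböck et al. (2009).

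Our observation is that, because $\mathcal X$ is finite, the hyperplane only has to respect *finite* mixtures. It need not be continuous or be represented by an integral. Its existence is then automatic, and a single argument covers discrete, continuous, and unbounded marginals.

### 1.1. Problem Description

Let $\mathcal N_1,\dots,\mathcal N_R$ be a partition of $\{1,\dots,N\}$, with $N_r=|\mathcal N_r|$. Write $\mathbf c_r$ and $\mathbf x_r$ for the subvectors indexed by $\mathcal N_r$. Let $P_r$ be the distribution of $\tilde{\mathbf c}_r$, and let $\mathcal P(P_1,\dots,P_R)$ be the set of distributions on $\mathbb R^N$ with these marginals. This set contains the product measure. The quantity of interest is

$$Z^*=\sup_{P\in\mathcal P(P_1,\dots,P_R)}\mathbb E_P[Z(\tilde{\mathbf c})]. \tag{3}$$

The following assumption is in force throughout.

**Assumption.** *Each $P_r$ is a Borel probability measure on $\mathbb R^{N_r}$ with finite first moments.*

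By the *scenario case* we mean that each $P_r$ is given by finitely many points $\mathbf c_{rk}$ with probabilities $p_{rk}>0$, $k=1,\dots,K_r$. The results are organized as follows:

(a) In §2, we prove the theorem of Doan and Natarajan under the Assumption, with both extrema attained. In the scenario case, the proof leads to a polynomial-sized linear program for subset selection, without their restriction $N_r=O(\log N)$.

(b) In §3, we deduce their reduced formulation, which is tight under a linear independence condition, with no further duality argument.

## 2. Tightness of the Multivariate Marginal Bound

We use the supporting hyperplane theorem in its standard algebraic form (see Holmes 1975, or Rockafellar 1970, Theorem 23.4, in finite dimensions).

**Lemma 1.** *Let $V$ be a real-valued concave function on a convex subset $C$ of a real vector space. Let $p\in C$, and suppose that for each $q\in C$ there is an $\epsilon>0$ with $p+\epsilon(p-q)\in C$. Then there is a linear functional $\ell$ on the space such that $p$ maximizes $V-\ell$ over $C$.*

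We recall why this is a restatement of the Hahn–Banach theorem. By the hypothesis, the convex cone generated by $C-p$ is a subspace, on which the directional derivative $V'(p;\cdot)$ is finite, concave, and positively homogeneous. Hahn–Banach gives a linear $\ell\ge V'(p;\cdot)$ there, which we extend linearly to the whole space. Then $V(q)-V(p)\le V'(p;q-p)\le\ell(q-p)$.

Let $\mathcal X_r=\{\mathbf x_r\mid\mathbf x\in\mathcal X\}$. For a collection $\mathbf d=(d_1,\dots,d_R)$ of functions $d_r:\mathcal X_r\to\mathbb R$, define

$$U(\mathbf d)=\max_{\mathbf x\in\mathcal X}\sum_{r=1}^R d_r(\mathbf x_r)+\sum_{r=1}^R\mathbb E_{P_r}\Big[\max_{\mathbf x_r\in\mathcal X_r}\big(\tilde{\mathbf c}_r'\mathbf x_r-d_r(\mathbf x_r)\big)\Big].$$

**Theorem 1.** *Let $P_1,\dots,P_R$ have finite first moments.*

(i) *$Z^*=\min_{\mathbf d}U(\mathbf d)$, and some minimizer satisfies $d_r(\mathbf 0)=0$ whenever $\mathbf 0\in\mathcal X_r$.*

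(ii) *The supremum in* (3) *is attained.*

**Proof.** (i) *Step 1.* **Every $\mathbf d$ satisfies $Z^*\le U(\mathbf d)$.** This step is the same as in the earlier proofs. Write

$$\mathbf c'\mathbf x=\sum_r d_r(\mathbf x_r)+\sum_r\big(\mathbf c_r'\mathbf x_r-d_r(\mathbf x_r)\big).$$

Maximize the first sum and each term of the second sum separately, and take expectations.

*Step 2.* **Some $\mathbf d$ satisfies $U(\mathbf d)\le Z^*$.** Call a probability measure $Q_r$ a *reweighting* of $P_r$ if $Q_r\le\kappa P_r$ for some constant $\kappa$. On the convex set $C$ of tuples $\mathbf Q=(Q_1,\dots,Q_R)$ of reweightings, define

$$V(\mathbf Q)=\sup_{P\in\mathcal P(Q_1,\dots,Q_R)}\mathbb E_P[Z(\tilde{\mathbf c})].$$

This function is finite because $|Z(\mathbf c)|\le\sum_i|c_i|$. It is concave because mixing joint distributions mixes their marginals. Put $\mathbf P=(P_1,\dots,P_R)$, so that $V(\mathbf P)=Z^*$. If $Q_r\le\kappa P_r$ for all $r$, then $\mathbf P+(\mathbf P-\mathbf Q)/\kappa\in C$. By Lemma 1, there are therefore linear functionals $\ell_r$ on finite signed measures such that $\mathbf P$ maximizes $V(\mathbf Q)-\sum_r\ell_r(Q_r)$ over $C$. Set

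$$d_r(\mathbf x_r)=\sup_{Q_r}\big(\mathbb E_{Q_r}[\tilde{\mathbf c}_r'\mathbf x_r]-\ell_r(Q_r)\big), \tag{4}$$

where $Q_r$ ranges over the reweightings of $P_r$. We bound the two parts of $U(\mathbf d)$ in turn.

For $\mathbf x\in\mathcal X$, the inequality $\mathbf c'\mathbf x\le Z(\mathbf c)$ gives $\sum_r\mathbb E_{Q_r}[\tilde{\mathbf c}_r'\mathbf x_r]\le V(\mathbf Q)$. Since the $Q_r$ in (4) are chosen separately,

$$\sum_r d_r(\mathbf x_r)\le\sup_{\mathbf Q\in C}\Big(V(\mathbf Q)-\sum_r\ell_r(Q_r)\Big)=Z^*-\sum_r\ell_r(P_r). \tag{5}$$

In particular, the values in (4) are finite: none is $-\infty$, and each occurs in (5) for some $\mathbf x\in\mathcal X$.

Next, partition $\mathbb R^{N_r}$ into Borel sets $B(\mathbf x_r)$ according to which $\mathbf x_r\in\mathcal X_r$ maximizes $\mathbf c_r'\mathbf x_r-d_r(\mathbf x_r)$, breaking ties in a fixed order. Conditioning $P_r$ on a set of positive probability gives a reweighting. Summing over the sets of positive probability and using (4), we obtain

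$$\begin{aligned}
\mathbb E_{P_r}\Big[\max_{\mathbf x_r}\big(\tilde{\mathbf c}_r'\mathbf x_r-d_r(\mathbf x_r)\big)\Big]
&=\sum_{\mathbf x_r}P_r(B(\mathbf x_r))\,\Big(\mathbb E_{P_r}[\tilde{\mathbf c}_r'\mathbf x_r\mid B(\mathbf x_r)]-d_r(\mathbf x_r)\Big)\\
&\le\sum_{\mathbf x_r}P_r(B(\mathbf x_r))\;\ell_r\big(P_r(\,\cdot\mid B(\mathbf x_r))\big)=\ell_r(P_r).
\end{aligned} \tag{6}$$

Adding (5) and the $R$ inequalities (6) gives $U(\mathbf d)\le Z^*$. Subtracting a constant from any $d_r$ leaves $U$ unchanged, so we may arrange that $d_r(\mathbf 0)=0$ whenever $\mathbf 0\in\mathcal X_r$.

(ii) In the scenario case, (3) maximizes a linear function over a nonempty polytope. In general, the usual compactness argument applies. Having fixed marginals, the set $\mathcal P(P_1,\dots,P_R)$ is tight and weakly closed, so it is weakly compact by Prokhorov's theorem (Billingsley 1999, Theorem 5.1). Clipping every $c_i$ to $[-m,m]$ turns $Z$ into a bounded continuous function. It changes $\mathbb E_P[Z(\tilde{\mathbf c})]$ by at most $\sum_i\mathbb E[|\tilde c_i|-m]^+$, which does not depend on $P$ and tends to zero as $m\to\infty$. Thus $P\mapsto\mathbb E_P[Z(\tilde{\mathbf c})]$ is weakly continuous on this set and attains its maximum. $\square$

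In the scenario case, Step 2 is finite-dimensional and shorter still. The set $C$ is a product of simplices, and $\ell_r$ is a vector $(y_{rk})_k$ with $\ell_r(P_r)=\sum_kp_{rk}y_{rk}$. Formula (4) becomes

$$d_r(\mathbf x_r)=\max_k\,(\mathbf c_{rk}'\mathbf x_r-y_{rk}). \tag{7}$$

No partition is needed for (6), because (7) gives $\mathbf c_{rk}'\mathbf x_r-d_r(\mathbf x_r)\le y_{rk}$ in every scenario. This also shows that one decision variable per scenario suffices.

**Proposition 1.** *In the scenario case,*

$$Z^*=\min_{\mathbf y}\Big(\max_{\mathbf x\in\mathcal X}\sum_{r=1}^R\max_k\,(\mathbf c_{rk}'\mathbf x_r-y_{rk})+\sum_{r=1}^R\sum_{k=1}^{K_r}p_{rk}y_{rk}\Big). \tag{8}$$

**Proof.** Given any $\mathbf y$, define $\mathbf d$ by (7). As just noted, the objective in (8) is at least $U(\mathbf d)$, and hence at least $Z^*$. For the $\mathbf y$ supplied by Step 2, it is at most $Z^*$ by (5). $\square$

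### 2.1. Application to Subset Selection

Let $\mathcal X=\{\mathbf x\in\{0,1\}^N\mid\sum_ix_i\le M\}$ for an integer $1\le M\le N$. Doan and Natarajan (2012, Theorem 2) showed that, in the scenario case, $Z^*$ is computable in polynomial time if every $N_r$ is $O(\log N)$. The restriction keeps the number of variables $d_r(\mathbf x_r)$ polynomial, and (8) does not have these variables. As in Padmanabhan et al. (2021), we write the inner dynamic program as a system of linear constraints.

**Theorem 2.** *For subset selection in the scenario case, with any partition, $Z^*$ is the value of a linear program with $O(MN\max_rK_r)$ variables and constraints. For rational data, it is computable in polynomial time.*

**Proof.** Let $s_{rkm}$ be the sum of the $m$ largest entries of $\mathbf c_{rk}$, with $s_{rk0}=0$. Consider

$$\begin{aligned}
\min_{\mathbf w,\mathbf y}\quad&w_{RM}+\sum_{r=1}^R\sum_{k=1}^{K_r}p_{rk}y_{rk}\\
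\text{s.t.}\quad&w_{rb}\ge w_{r-1,b-m}+s_{rkm}-y_{rk},\\
&w_{0b}=0,
\end{aligned} \tag{9}$$

where $1\le r\le R$, $1\le k\le K_r$, $0\le b\le M$, and $0\le m\le\min(b,N_r)$.

Fix $\mathbf y$. If exactly $m$ items are taken from subset $r$, its largest contribution to the first term of (8) is $\max_k(s_{rkm}-y_{rk})$. By induction on $r$, the least feasible $w_{rb}$ is the largest total contribution of the first $r$ subsets when at most $b$ items are taken from them. The least feasible $w_{RM}$ is therefore the first term of (8), and (9) has value $Z^*$. The size bound follows from $\sum_r(N_r+1)\le2N$, and the coefficients $s_{rkm}$ are found by sorting. $\square$

## 3. The Reduced Formulation

Restricting each $d_r$ to be linear gives a bound with only $N$ variables:

$$Z_u^*=\inf_{\mathbf v\in\mathbb R^N}\Big(Z(\mathbf v)+\sum_{r=1}^R\mathbb E_{P_r}\Big[\max_{\mathbf x_r\in\mathcal X_r}(\tilde{\mathbf c}_r-\mathbf v_r)'\mathbf x_r\Big]\Big). \tag{10}$$

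Doan and Natarajan (2012, Theorem 3) established the following criterion with a second pair of linear programs. It can be read directly from Theorem 1.

**Theorem 3.** *For marginals with finite first moments, $Z^*\le Z_u^*$. If the nonzero vectors of each $\mathcal X_r$ are linearly independent, then $Z^*=Z_u^*$ and the infimum in* (10) *is attained.*

**Proof.** The objective in (10) is $U(\mathbf d)$ with $d_r(\mathbf x_r)=\mathbf v_r'\mathbf x_r$, which gives the inequality. A linear function can take any prescribed values on linearly independent vectors, and it vanishes at $\mathbf 0$. Under the stated condition, the minimizer in Theorem 1(i) is therefore of this form. $\square$

For univariate marginals with no variable constant on $\mathcal X$, each $\mathcal X_r$ is $\{0,1\}$, and we recover the tightness of (2). The condition also holds in an acyclic PERT network whose arcs are grouped by the node that they enter. A path uses at most one arc of each group, so every nonzero vector in $\mathcal X_r$ is a unit vector.

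## 4. Conclusion

For marginals with finite first moments, the tightness of the Doan–Natarajan bound follows from two properties of the worst-case expected value. It is concave in the marginals, and it dominates the expected value of every fixed feasible solution. The first property supplies a supporting hyperplane, and the second shows that the conjugates (4) are optimal. The absence of overlap enters in (5), where the marginals are reweighted separately. Overlapping marginals would have to be reweighted consistently, and it would be interesting to know which overlap structures admit an equally short proof.

## References

Beiglböck, M., C. Léonard, W. Schachermayer. 2009. On the duality theory for the Monge–Kantorovich transport problem. arXiv:0911.4475.

Billingsley, P. 1999. *Convergence of Probability Measures*, 2nd ed. Wiley, New York.

Carlier, G., I. Ekeland. 2010. Matching for teams. *Econom. Theory* **42**(2) 397–418.

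Chen, L., W. Ma, K. Natarajan, D. Simchi-Levi, Z. Yan. 2022. Distributionally robust linear and discrete optimization with marginals. *Oper. Res.* **70**(3) 1822–1834.

Doan, X. V., K. Natarajan. 2012. On the complexity of nonoverlapping multivariate marginal bounds for probabilistic combinatorial optimization problems. *Oper. Res.* **60**(1) 138–149.

Dworczak, P., A. Kolotilin. 2019. The persuasion duality. arXiv:1910.11392.

Gale, D. 1967. A geometric duality theorem with economic applications. *Rev. Econom. Stud.* **34**(1) 19–24.

Gretsky, N. E., J. M. Ostroy, W. R. Zame. 1999. Perfect competition in the continuous assignment model. *J. Econom. Theory* **88**(1) 60–118.

Holmes, R. B. 1975. *Geometric Functional Analysis and Its Applications*. Springer, New York.

Kellerer, H. G. 1984. Duality theorems for marginal problems. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **67**(4) 399–432.

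Klein Haneveld, W. K. 1986. Robustness against dependence in PERT: An application of duality and distributions with known marginals. *Math. Programming Stud.* **27** 153–182.

Meilijson, I. 2026. Convex bounds for last passage percolation with dependent identically distributed weights. arXiv:2603.22541.

Meilijson, I., A. Nadas. 1979. Convex majorization with an application to the length of critical paths. *J. Appl. Probab.* **16**(3) 671–677.

Neufeld, A., Q. Xiang. 2023. Feasible approximation of matching equilibria for large-scale matching for teams problems. arXiv:2308.03550.

Padmanabhan, D., S. D. Ahipasaoglu, A. Ramachandra, K. Natarajan. 2021. Extremal probability bounds in combinatorial optimization. arXiv:2109.01591.

Rockafellar, R. T. 1970. *Convex Analysis*. Princeton University Press, Princeton, NJ.
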